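# Conflict-Avoidant Multi-Objective Reinforcement Learning Reaches the Pareto Front at the Optimal Rate without Degrading Any Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conflict-avoidant methods for multi-task reinforcement learning (MTRL) are meant to improve all tasks together until no joint improvement remains. Their finite-time theory with function approximation shows less, namely approximate Pareto stationarity and update directions close to a conflict-avoidant one. In this paper, we give a dynamic weighting actor-critic algorithm with the full guarantee. It uses only on-policy data and a least-squares critic from a general function class. With high probability, every change of the executed policy strictly improves every task, whatever the dynamics and the quality of the critic. After $\widetilde{\mathcal O}(\epsilon^{-2})$ trajectories per task, no policy with a bounded state-distribution mismatch is better on all tasks by more than $\epsilon+\widetilde{\mathcal O}(\epsilon_{\rm app}+\epsilon_{\rm het})$. Here $\epsilon_{\rm app}$ is the on-policy approximation error of the critic, and $\epsilon_{\rm het}$ measures how much the dynamics of the tasks differ. The number of policy changes is polylogarithmic in $1/\epsilon$. We also show that $\Omega(\epsilon^{-2})$ trajectories per task are necessary, that the term $\epsilon_{\rm app}$ is statistically unavoidable, and that removing the term $\epsilon_{\rm het}$ is NP-hard.

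## I. Introduction

Many applications of reinforcement learning (RL) need one policy that serves several objectives. With $K$ tasks and returns $J^1,\dots,J^K$, single-policy multi-task RL (MTRL) is the problem
$$\max_\pi\ \mathbf J(\pi):=(J^1(\pi),\dots,J^K(\pi)).$$
Ascent on a fixed weighted sum can raise some returns by lowering others. Conflict-avoidant (CA) methods [2]–[4] therefore adapt the weights to maximize the smallest improvement.

Wang, Xiao, Ban, Ji and Zou [1] gave a finite-time analysis of this idea in RL. Their MTAC-CA algorithm uses $\mathcal O(\epsilon^{-5})$ samples per task to reach an $(\epsilon+\epsilon_{\rm app})$-accurate Pareto stationary policy while staying near the CA direction. Their MTAC-FC algorithm uses $\mathcal O(\epsilon^{-3})$ samples and gives up the second property.

Two things are missing from such results. A nearly stationary policy can be poor on every task, as is a softmax policy concentrated on a bad action. Moreover, a step close to the CA direction can still lower some returns. This leads to the following question:

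*Can an actor-critic algorithm reach the Pareto front itself, at the statistical rate of single-task learning, while each policy it executes improves on the previous one in every task?*

There are two obstacles. The first is exploration. Global guarantees usually rely on trying random actions, or on assuming that every policy covers all actions or features. Random actions degrade the tasks, and the coverage assumption fails in a tabular problem as the policy becomes deterministic.

The second obstacle is the step size. Near the front, a joint gain of order $\epsilon$ is what remains after large gains and losses in different states cancel. A step of size $\alpha$ shifts the state distribution and disturbs this cancellation at order $\alpha^2$. The standard analysis therefore takes $\alpha=\mathcal O(\epsilon)$, which costs $\epsilon^{-3}$ samples even when exploration is free.

### A. Contributions

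We answer the question affirmatively, up to two error terms that we prove to be unavoidable.

**Monotone multi-task actor-critic algorithm.** Each round of our algorithm, MMTAC, first mixes a small amount of an improving and exploratory policy into the current one. It then enlarges this move geometrically, at a rate that depends on the state. One multiplicative update both chooses the task weights and certifies that all tasks improve. Monotonicity needs no assumption on the dynamics or on the approximation error (Theorem 1).

**Global convergence and sample complexity.** MMTAC reaches Pareto gap $\epsilon+\widetilde{\mathcal O}(\epsilon_{\rm app}+\epsilon_{\rm het})$ with $\widetilde{\mathcal O}(\epsilon^{-2})$ trajectories per task (Theorem 2). The guarantee concerns the stationary policy currently being executed, and it holds for all $\epsilon$ at once. Beyond an initial policy with full support, only the *states* of the competing policy must be covered. We assume no ergodicity, no eigenvalue bound on a feature or Fisher matrix, and no off-policy accuracy of the critic.

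**Lower bounds.** The dependence on $\epsilon$, $K$, $\epsilon_{\rm app}$ and $\epsilon_{\rm het}$ is optimal up to logarithms, the last among polynomial-time algorithms (Theorem 3).

## II. Related works

**Gradient manipulation and its theory.** MGDA [2], PCGrad [3] and CAGrad [4] combine gradients to reduce conflict. Stochastic versions are analyzed in [5]–[8], and actor-critic versions in [1], [9], [10]. For nonconvex objectives these works establish Pareto stationarity.

**Global guarantees in multi-objective RL.** Natural gradient methods [11]–[13], optimistic exploration [14] and generative models [15] give global guarantees in tabular problems with shared dynamics. With function approximation, Ganesh and Aggarwal [16] obtain $\widetilde{\mathcal O}(\epsilon^{-2})$ samples for a fixed smooth concave scalarization. Their bound is averaged over the iterates, and it assumes a nondegenerate Fisher matrix and a small transfer error. To our knowledge, no earlier algorithm combines a finite-sample global guarantee with improvement of every task by every executed policy.

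**Monotone and safe policy improvement.** Our starting point is conservative policy iteration (CPI) of Kakade and Langford [17]. For one task, and under the state coverage condition used here, CPI needs $\widetilde{\mathcal O}(\epsilon^{-3})$ samples. Agarwal, Bullins and Singh [18] reduce this to $\widetilde{\mathcal O}(\epsilon^{-2})$, with a better dependence on coverage than ours but without a monotonicity guarantee. Both methods collect data by inserting uniformly random actions. Testing a policy before deploying it goes back at least to [19]. For fixed constraints and a strictly feasible start, Ni and Kamgarpour [20] keep all iterates feasible using $\widetilde{\mathcal O}(\epsilon^{-6})$ samples.

**Borrowed tools.** Inverse gap weighting comes from contextual bandits [21]–[23]. Playing multiplicative weights against best responses is due to Freund and Schapire [24]. It was used in [25] to improve on a baseline in all objectives, and FAMO [26] also drives task weights by observed improvements. Our acceptance test is a betting confidence bound [27]. Reusing trajectories across nearby policies by importance sampling appears, for example, in [28]. The new ingredients are the growth step and the proof that strictly improving updates can maintain action coverage.

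## III. Problem formulation

Task $k\in[K]$ is a Markov decision process $(\mathcal S,\mathcal A,\gamma,P_k,r_k)$ with initial distribution $\xi_k$. The set $\mathcal S$ is countable, $\mathcal A$ is finite, and $\gamma\in[0,1)$. Observed rewards lie in $[0,1]$ and have mean $r_k(s,a)$. Policies are stationary and randomized, and they do not see the task index.

Let $H=1/(1-\gamma)$. We normalize values to $[0,1]$:
$$Q^k_\pi(s,a)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r_k(s_t,a_t)\ \Big|\ s_0=s,\ a_0=a,\ \pi,\ P_k\Big].$$
The return $J^k(\pi)$ is the mean of $Q^k_\pi(s,a)$ for $s\sim\xi_k$ and $a\sim\pi(\cdot|s)$.

Data come in *rollouts*. Draw independent times $T,T'$, each equal to $t\ge0$ with probability $(1-\gamma)\gamma^t$, and run $\pi$ from $\xi_k$ for $T+T'+1$ steps. The expected length is at most $2H$. The law of $s_T$ is the state visitation distribution $d^k_\pi$. The reward $r_T$ has mean $J^k(\pi)$, and $Y=r_{T+T'}$ satisfies $\mathbb E[Y|s_T,a_T]=Q^k_\pi(s_T,a_T)$. We call $(T,s_0,a_0,\dots,s_T)$ the *stopped trajectory* and denote its law by $\mathbb P^k_\pi$.

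**Notations:** $\mathbb E^k_\pi$ is the expectation over a rollout of $\pi$ in task $k$. Inside it, functions of the state are evaluated at $s=s_T$. We write $\langle F,q\rangle_s=\sum_aF(s,a)q(a|s)$. Inequalities between vectors are coordinatewise.

We impose conflict avoidance on the returns themselves.

**Definition 1.** An algorithm started at $\pi_0$ is *$\delta$-monotone* if, with probability at least $1-\delta$, the successive policies $\pi_0,\pi_1,\dots$ that it executes or outputs satisfy $\mathbf J(\pi_0)\le\mathbf J(\pi_1)\le\cdots$. This includes all policies used to collect data.

The CA direction maximizes the minimum value improvement to first order. We measure the same quantity globally.

**Definition 2.** The *Pareto gap* of $\pi$ is $\mathrm{Gap}(\pi)=\sup_{\pi^*}\min_k\big(J^k(\pi^*)-J^k(\pi)\big)$.

The gap is zero exactly when $\pi$ is weakly Pareto optimal. Theorem 3(d) shows that a monotone algorithm cannot guarantee strong Pareto optimality.

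## IV. Main Results

### A. Algorithm design

The inputs are a policy $\pi_0$ with $\pi_0(a|s)\ge1/A$ for all $(s,a)$, a critic class $\mathcal F$, a coverage parameter $C\ge H$, and $\delta\in(0,1)$. Note that $A\ge|\mathcal A|$. The algorithm runs through levels $\ell=1,2,\dots$, and level $\ell$ uses
$$\epsilon_\ell=2^{-\ell},\quad \tau=\frac{\epsilon_\ell}{12CH},\quad \iota=\ln\frac H\tau,\quad \nu=\frac1{48\iota},\quad B=\lceil16H\iota\rceil,\quad c=\frac\nu B,$$
$$\Gamma=300AC\ell,\quad \kappa=\frac\tau\Gamma,\quad \eta=\frac{\nu\tau}{5\sqrt\Gamma},\quad R=\Big\lceil\frac{12C}c\Big\rceil .$$
Let $L\ge0$ be the least integer with $c(1+c)^{-L}\le\tau/H$. Set $\alpha_j=c(1+c)^{j-L}$ and $\delta_\ell=\delta/(4\ell^2R(L+1))$. Within a round, the step size grows from $\alpha_0\le\tau/H$ to $\alpha_L=c$, which is $1/H$ up to logarithms.

> **Algorithm 1: Monotone Multi-Task Actor-Critic (MMTAC)**
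>
> Set $\pi=\pi_0$. For $\ell=1,2,\dots$, repeat the following round $R$ times.
> 1. Run the critic update for $\pi$.
> 2. Run the seed step, obtaining a policy $\bar\pi$ and a score $v$. If $v<5\tau$, end the round. Otherwise switch to $\mu=(1-\alpha_0)\pi+\alpha_0\bar\pi$.
> 3. For $j=0,\dots,L-1$: run the critic update for $\mu$, then growth step $j$, obtaining a policy $\mu'$ and a score $v$. If $v<3\nu\alpha_j\tau$, leave this loop. Otherwise switch to $\mu\leftarrow\mu'$.
> 4. Set $\pi\leftarrow\mu$.

**Critic update:** In each task, draw
$$N_{\rm critic}=\big\lceil192\,\eta^{-2}\big(m\ln(480/\eta^2)+\ln(2K/\delta_\ell)\big)\big\rceil$$
rollouts of the current policy, where $m$ is the complexity of $\mathcal F$ in Assumption 1. Let $\widehat Q^k$ minimize $\sum(F(s_T,a_T)-Y)^2$ over $F\in\mathcal F$.

**Weight update:** Both actor steps use the following procedure. Each task bets that the proposals improve it, and tasks with little wealth get large weights. The proposals themselves are never executed.

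> **Algorithm 2: Weight update** (index set $\mathcal K$, rate $\beta$, tolerance $\omega$)
>
> Set $N=\lceil\ln(2|\mathcal K|/\delta_\ell)/(\beta\omega)\rceil$ and $W^k_0=1$. For $i=1,\dots,N$:
> 1. Let $\lambda_i$ be the probability vector with $\lambda^k_i\propto1/W^k_{i-1}$, and form the $i$-th proposal.
> 2. Draw a fresh rollout of the current policy in each task, and compute payoffs $g^k_i$.
> 3. Set $W^k_i=W^k_{i-1}(1+\beta g^k_i)$.
>
> Output the score $v=\min_k\ln(W^k_N)/(\beta N)$.

**Actor update, seed step:** Take $\mathcal K=\{0,1,\dots,K\}$, $\beta=\kappa/4$ and $\omega=\tau$. Index $0$ is an auxiliary task with $\widehat Q^0=0$, which limits the use of rarely tried actions. Define
$$x(s,q)=\sum_a\frac{q(a|s)}{\pi(a|s)},\qquad f^k(s,q)=\langle\widehat Q^k,q-\pi\rangle_s-\kappa\,x(s,q),\qquad f^\lambda=\sum_k\lambda^kf^k .$$
Write $f^\lambda(s,a)$ for the value when $q$ is the point mass at $a$, and let $M_\lambda(s)=\max_af^\lambda(s,a)$. Fix a maximizing action. Give every other action the probability
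$$q_\lambda(a|s)=\frac1A\cdot\frac{\tau}{\tau+M_\lambda(s)-f^\lambda(s,a)},$$
and give the maximizing action the rest. The $i$-th proposal is $q_i=q_{\lambda_i}$, with payoffs
$$g^k_i=\Big(\frac{q_i(a_T|s_T)}{\pi(a_T|s_T)}-1\Big)Y\quad(k\ge1),\qquad g^0_i=12\tau-\kappa\,x(s_T,q_i).$$
Here $g^k_i$ uses the rollout from task $k$, and $g^0_i$ uses the one from task $1$. The output is $\bar\pi=\frac1N\sum_iq_i$.

**Actor update, growth step $j$:** Take $\mathcal K=[K]$, $\omega=\nu\alpha_j\tau$ and $\beta=\min\{H/(4B),\ \omega/(160\alpha_j^2\Gamma)\}$. For $y:\mathcal S\to[-c,c]$, define
$$\mu_y=\mu+y\,(\mu-\pi),\qquad \psi_t=1-\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad w_t(y)=\prod_{t'<t}\big(1+y(s_{t'})\psi_{t'}\big).$$
Thus $\mu_y$ extends or retracts the move from $\pi$ to $\mu$ state by state, and $w_t(y)$ is its likelihood ratio against $\mu$. Starting from $y_0=0$, the $i$-th proposal is
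$$y_i=y_{i-1}+\frac cN\sigma_i,\qquad \sigma_i(s)=\operatorname{sign}\sum_k\lambda_i^k\langle\widehat Q^k,\mu-\pi\rangle_s\in\{-1,1\}.$$
The payoffs are
$$g^k_i=\frac N{cH}\big(w_{T+1}(y_i)-w_{T+1}(y_{i-1})\big)\,r_T\,\mathbb 1\{T<B\},$$
and the output is $\mu'=\mu_{y_N}$.

As in CPI, the actor is represented by the stored critics and weights. It is evaluated at a state by replaying the updates there. Apart from the regressions, the number of arithmetic operations and critic evaluations is polynomial in $K$, $|\mathcal A|$ and the number of samples.

### B. Theoretical analysis

#### 1) Assumptions and definitions

**Assumption 1 (Critic class).** $\mathcal F$ is a compact set of functions $\mathcal S\times\mathcal A\to[0,1]$. For some $m\ge1$ and every $\varrho\in(0,1]$, it contains a sup-norm $\varrho$-cover of size at most $(3/\varrho)^m$.

This holds for the $[0,1]$-valued linear functions of any $m$ features. It also holds for a finite class, with $m=1+\ln|\mathcal F|$.

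**Definition 3 (Approximation error and heterogeneity).**
$$\epsilon_{\rm app}^2=\sup_\pi\max_k\min_{F\in\mathcal F}\mathbb E^k_\pi\big[(F-Q^k_\pi)^2(s_T,a_T)\big],\qquad \epsilon_{\rm het}=\sup_\pi\max_{j,k}\|\mathbb P^j_\pi-\mathbb P^k_\pi\|_1 .$$

As in [1], the approximation error is measured on-policy. A coupling gives $\epsilon_{\rm het}\le\max_{j,k}\big(\|\xi_j-\xi_k\|_1+H\sup_{s,a}\|P_j(\cdot|s,a)-P_k(\cdot|s,a)\|_1\big)$. In particular, $\epsilon_{\rm het}=0$ for shared dynamics and initial distribution, however strongly the rewards conflict. The algorithm needs to know neither quantity.

**Definition 4 (Coverage).** A policy $\pi^*$ is *$C$-covered* if $d^j_{\pi^*}(s)\le C\,d^k_\pi(s)$ for all $s,j,k$ and all policies $\pi$. We write $\mathrm{Gap}_C$ for the Pareto gap with the supremum restricted to $C$-covered $\pi^*$.

Since $d^k_\pi\ge\xi_k/H$, the distribution mismatch condition $d^j_{\pi^*}\le(C/H)\xi_k$ of [17] is sufficient. If $\xi_k(s)\ge H/C$ for all $s,k$, then every policy is covered and $\mathrm{Gap}_C=\mathrm{Gap}$. The same holds if the tasks share $\xi$ and $P_k(\cdot|s,a)\le(C/H)\xi$.

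#### 2) Theoretical analysis for MMTAC

The next three statements hold on one event $\mathcal E$ of probability at least $1-\delta$.

**Theorem 1.** *Suppose Assumption 1 holds. On $\mathcal E$, every policy switch of MMTAC strictly increases all $K$ returns. In particular, MMTAC is $\delta$-monotone for any values of $\epsilon_{\rm app}$ and $\epsilon_{\rm het}$.*

The main difficulty is to show that such a cautious algorithm keeps moving. For a competitor $\pi^*$, we track its margin and how well its actions are covered:
$$G(\pi)=\min_k\big(J^k(\pi^*)-J^k(\pi)\big),\qquad X(\pi)=\max_j\mathbb E^j_{\pi^*}\Big[\sum_a\frac{\pi^*(a|s)}{\pi(a|s)}\Big].$$
Call a level *admissible* if $2\epsilon_{\rm app}\le\eta$ and $\epsilon_{\rm het}\le\nu\tau$.

**Proposition 1.** *Suppose Assumption 1 holds, and consider a round of an admissible level that starts at $\pi$ and ends at $\pi^+$. On $\mathcal E$, for every $C$-covered $\pi^*$ with $G(\pi)\ge0$ and $X(\pi)\le C\Gamma$:*

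1. *$X(\pi^+)\le X(\pi)+20cAC$.*
2. *If $G(\pi)\ge\epsilon_\ell$, then $J^k(\pi^+)\ge J^k(\pi)+c\,\epsilon_\ell/(12C)$ for all $k$.*

The gain is linear in $\epsilon_\ell$ up to logarithms, whereas a conservative step guarantees a quadratic gain. This yields our main result. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $A,C,K,1/\epsilon,1/\delta$.

**Theorem 2.** *Suppose Assumption 1 holds. There is an absolute constant $c_0$ such that the following holds on $\mathcal E$ for every $\epsilon\in(0,1)$ with*
$$\epsilon\ \ge\ c_0\,CH\big(\sqrt{AC}\,\epsilon_{\rm app}+\epsilon_{\rm het}\big)\ln^{3/2}(3C/\epsilon).\tag{1}$$
*After $\widetilde{\mathcal O}(mAC^4H^4\epsilon^{-2})$ rollouts per task and $\widetilde{\mathcal O}(CH^2)$ policy switches, the current policy and all later ones satisfy $\mathrm{Gap}_C\le\epsilon$.*

**Corollary 1.** *Suppose in addition that the tasks share their dynamics and initial distribution, that each step reveals all $K$ rewards, that $\epsilon_{\rm app}=0$, and that every policy is $C$-covered. Then, with probability $1-\delta$, MMTAC improves every objective at every switch and reaches $\mathrm{Gap}\le\epsilon$ after $\widetilde{\mathcal O}(mAC^4H^4\epsilon^{-2})$ rollouts in total, for all $\epsilon\in(0,1)$. The bound also holds against history-dependent policies and mixtures of policies.*

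In this case the number of objectives enters only logarithmically.

#### 3) Lower bounds

**Theorem 3.** *The following hold with two actions and uniform $\pi_0$, on instances where every policy is $4$-covered.*

*(a) Let $\epsilon\le1/8$. Suppose an algorithm is $\frac14$-monotone and reaches $\mathrm{Gap}\le\epsilon$ within $n$ rollouts in total with probability at least $\frac34$, on all one-state instances. Then $n\ge K/(172\epsilon^2)$.*

*(b) For every algorithm, every $n$ and every $\zeta\in(0,\frac12]$, some instance with $K=m=1$ and $\epsilon_{\rm app}=\zeta$ has expected gap at least $\zeta/2$ after $n$ rollouts.*

*(c) Fix a rational $\zeta\in(0,\frac1{100}]$. Given two explicit finite tasks with $\gamma=\frac12$ and $\epsilon_{\rm het}\le\zeta$, it is NP-hard to find a policy with $\mathbf J(\pi)\ge\mathbf J(\pi_0)$ and $\mathrm{Gap}(\pi)\le\zeta/3200$.*

*(d) There is an instance on which task 1 can gain $\frac12$ at no cost to task 2, yet any algorithm that is $\delta$-monotone on all instances ever improves task 1 with probability at most $\delta$.*

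Part (c) explains why, for very different dynamics, efficient methods must settle for weaker guarantees such as that of [1]. We do not claim that the powers of $A$, $C$ and $H$ in Theorem 2 are optimal.

## V. Proof sketch

**Step 1 (Certification):** A task's wealth is unlikely to be large unless its expected payoffs are positive on average. The payoffs use observed rewards, so this certifies improvement without trusting the critic.

**Step 2 (A common improving policy):** The penalty $\kappa x$ absorbs both the critic error and the variance of the payoffs. If a covered competitor has margin $\epsilon_\ell$, then every weight vector has a proposal with positive weighted payoff. Hence all wealths grow.

**Step 3 (Exploration):** The policy $q_\lambda$ makes an action rare only if it looks bad under $\lambda$. A competitor that is better on all tasks cannot look very bad under any $\lambda$, so its actions stay covered. By monotonicity, a policy that dominates the current one also dominated all earlier ones. The argument therefore applies along the whole run.

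**Step 4 (Growth):** Applied from $\mu$ back to $\pi$, the performance difference lemma expresses the gain made so far through the *current* critic. Since $\mu\ge(1-c)\pi$, the current policy still visits the states of $\pi$. So, for any weights, extending the move where it helps and retracting it elsewhere adds almost a fraction $c$ of that gain. The weighted contributions of all states now have the same sign, so the shift in the state distribution causes only a small relative error. The gain thus grows at nearly the same rate as the step size.

**Step 5:** Each level halves the margin in $R$ rounds, while $X$ grows by $\mathcal O(AC^2)$.

## VI. Conclusion

When tasks share their dynamics and the competitor's states are covered, conflict avoidance costs nothing in the exponent of $\epsilon$. An on-policy actor-critic can improve every task at every update and still approach the Pareto front at the optimal rate. For different dynamics, monotonicity survives and the gap degrades linearly, which is the best an efficient algorithm can do. Sharper dependence on $C$ and $H$, continuous actions and compactly parameterized actors remain open.

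## References

[1] Y. Wang, P. Xiao, H. Ban, K. Ji, S. Zou, "Theoretical study of conflict-avoidant multi-objective reinforcement learning," arXiv:2405.16077.

[2] J.-A. Désidéri, "Multiple-gradient descent algorithm (MGDA) for multiobjective optimization," *C. R. Math.*, 2012.

[3] T. Yu et al., "Gradient surgery for multi-task learning," NeurIPS, 2020.

[4] B. Liu et al., "Conflict-averse gradient descent for multi-task learning," NeurIPS, 2021.

[5] L. Chen, H. Fernando, Y. Ying, T. Chen, "Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance," NeurIPS, 2023.

[6] P. Xiao, H. Ban, K. Ji, "Direction-oriented multi-objective learning: Simple and provable stochastic algorithms," NeurIPS, 2023.

[7] Q. Zhang, P. Xiao, S. Zou, K. Ji, "MGDA converges under generalized smoothness, provably," ICLR, 2025.

[8] C. Huang, L. Chen, "Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update," arXiv:2607.15412.

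[9] T. Zhou et al., "Finite-time convergence and sample complexity of actor-critic multi-objective reinforcement learning," ICML, 2024.

[10] F. Hairi et al., "Enabling Pareto-stationarity exploration in multi-objective reinforcement learning," arXiv:2507.21397.

[11] R. Zhou, T. Liu, D. Kalathil, P. R. Kumar, C. Tian, "Anchor-changing regularized natural policy gradient for multi-objective reinforcement learning," arXiv:2206.05357.

[12] D. Kim et al., "Conflict-averse gradient aggregation for constrained multi-objective reinforcement learning," arXiv:2403.00282.

[13] S. Gu et al., "Safe and balanced: A framework for constrained multi-objective reinforcement learning," arXiv:2405.16390.

[14] S. Qiu, D. Zhang, R. Yang, B. Lyu, T. Zhang, "Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning," arXiv:2407.17466.

[15] Y. Wang, "Near-minimax sample complexity for multi-objective reinforcement learning under generative models," arXiv:2611.05562.

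[16] S. Ganesh, V. Aggarwal, "Breaking the bias barrier in concave multi-objective reinforcement learning," arXiv:2603.08518.

[17] S. Kakade, J. Langford, "Approximately optimal approximate reinforcement learning," ICML, 2002.

[18] N. Agarwal, B. Bullins, K. Singh, "Variance-reduced conservative policy iteration," arXiv:2212.06283.

[19] P. Thomas, G. Theocharous, M. Ghavamzadeh, "High confidence policy improvement," ICML, 2015.

[20] T. Ni, M. Kamgarpour, "A safe exploration approach to constrained Markov decision processes," AISTATS, 2025.

[21] N. Abe, P. Long, "Associative reinforcement learning using linear probabilistic concepts," ICML, 1999.

[22] D. Foster, A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," ICML, 2020.

[23] D. Simchi-Levi, Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Math. Oper. Res.*, 2022.

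[24] Y. Freund, R. Schapire, "Adaptive game playing using multiplicative weights," *Games Econ. Behav.*, 1999.

[25] U. Syed, R. Schapire, "A game-theoretic approach to apprenticeship learning," NeurIPS, 2007.

[26] B. Liu, Y. Feng, P. Stone, Q. Liu, "FAMO: Fast adaptive multitask optimization," NeurIPS, 2023.

[27] I. Waudby-Smith, A. Ramdas, "Estimating means of bounded random variables by betting," *J. R. Stat. Soc. B*, 2024.

[28] A. Zanette, C.-A. Cheng, A. Agarwal, "Cautiously optimistic policy optimization and exploration with linear function approximation," COLT, 2021.

[29] E. Altman, *Constrained Markov Decision Processes*, 1999.

[30] J. Håstad, "Some optimal inapproximability results," *J. ACM*, 2001.

## Appendix A. Notations and lemmas

Write $\chi=\mathbb 1\{T<B\}$. The performance difference lemma [17] states that
$$J^k(\pi')-J^k(\pi)=H\,\mathbb E^k_{\pi'}\langle Q^k_\pi,\pi'-\pi\rangle_s .\tag{2}$$

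Before growth step $j$, the current policy has the form $\mu=(1-p)\pi+p\bar\pi$ with $p:\mathcal S\to[0,\alpha_j]$. This follows by induction, since passing to $\mu_y$ replaces $p$ by $(1+y)p$. Hence $p\le c$ throughout a round, all policies have full support, and $|\psi_t|\le1$.

Suppose $p\le\alpha\le c$. A stopped trajectory with $T=t$ has, under $\mu$, at least $1-\alpha t$ times its probability under $\pi$. Since $\mathbb ET\le H$ and $cB=\nu$,
$$\|d^k_\mu-d^k_\pi\|_1\le2\alpha H,\qquad \mathbb E^k_\mu[\chi Z]\ge(1-\nu)\,\mathbb E^k_\pi[\chi Z]\tag{3}$$
for every function $Z\ge0$ of the stopped trajectory. Also, changing the task changes the mean of any function $Z$ of the stopped trajectory by at most $\epsilon_{\rm het}\|Z\|_\infty$.

**Lemma 1 (Parameters).** *We have $cL\le2\iota$, $\alpha_0\ge\min\{c,\tau/(2H)\}$, and*
$$\mathbb E\big[(1-\chi)(T+1)(1+c)^{T+1}\big]\le\nu\alpha_0\tau.$$

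*Proof.* Let $z=\tau/H$, so that $24H\le1/z$. If $L=0$, then $\alpha_0=c$ and the first two claims are clear. Otherwise, minimality of $L$ gives $\alpha_0>z/(1+c)$ and $(1+c)^L<c(1+c)/z\le1/z$. Both claims follow, using $\ln(1+c)\ge c/2$.

For the third claim, use $\Pr(T=t)\le e^{-t/H}/H$, $t+1\le4He^{t/(4H)}$ and $(1+c)^{t+1}\le2e^{t/(4H)}$. The expectation is at most
$$8\sum_{t\ge B}e^{-t/(2H)}\le24He^{-B/(2H)}\le z^7.$$
Since $1/z\ge24$, we have $\iota\le1/(7z)$. Therefore $\nu\ge z^2$, $B\le z^{-2}$ and $\alpha_0\ge z^4$, which give $\nu\alpha_0\tau\ge z^7$. ∎

In Algorithm 2, let $\mathbb E_i$ denote expectation given everything before the $i$-th rollouts, and put
$$h_i=\sum_k\lambda^k_i\,\mathbb E_i\big[g^k_i-2\beta(g^k_i)^2\big].$$

**Lemma 2 (Weight update).** *If $|\beta g^k_i|\le\frac12$ always, then with probability at least $1-\delta_\ell$,*
$$\min_k\frac1N\sum_i\mathbb E_i\,g^k_i\ \ge\ v-\omega,\tag{4}$$
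$$v\ \ge\ \frac1N\sum_ih_i-\omega.\tag{5}$$

*Proof.* Since $1+z\le e^z$, the variable $W^k_N\exp(-\beta\sum_i\mathbb E_ig^k_i)$ has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta_\ell/2$ it is at most $2|\mathcal K|/\delta_\ell\le e^{\beta N\omega}$ for all $k$. This gives (4).

Let $\Phi_i=\sum_k1/W^k_i$. The inequality $1/(1+z)\le1-z+2z^2$ for $z\ge-\frac12$ gives $\mathbb E_i\Phi_i\le\Phi_{i-1}e^{-\beta h_i}$. So $\Phi_N\exp(\beta\sum_ih_i)$ has mean at most $|\mathcal K|$, and it is at most $e^{\beta N\omega}$ with probability at least $1-\delta_\ell/2$. Since $\Phi_N\ge e^{-\beta Nv}$, this gives (5). ∎

## Appendix B. Critic part: on-policy regression

**Lemma 3.** *With probability at least $1-\delta_\ell$, a critic update for a policy $\pi$ satisfies, for all $k$,*
$$\mathbb E^k_\pi\big[(\widehat Q^k-Q^k_\pi)^2(s_T,a_T)\big]\le3\epsilon_{\rm app}^2+\eta^2/4 .$$
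*At an admissible level, the right side is at most $\eta^2$.*

*Proof.* Fix $k$ and write $Q=Q^k_\pi$. Let $Z_F=(F-Y)^2-(Q-Y)^2$, with empirical mean $\bar Z_F$. Then $|Z_F|\le1$, its mean is $e_F:=\mathbb E(F-Q)^2$, and its variance is at most $4e_F$.

Take a $\varrho$-cover with $\varrho=\eta^2/160$, and let $t=\big(m\ln(3/\varrho)+\ln(2K/\delta_\ell)\big)/N_{\rm critic}\le\eta^2/192$. By Bernstein's inequality, with probability at least $1-\delta_\ell/K$, every $F$ in the cover satisfies
$$|\bar Z_F-e_F|\le\sqrt{8e_Ft}+4t/3\le e_F/2+6t.$$
Since $|Z_F-Z_{F'}|\le2\|F-F'\|_\infty$, every $F\in\mathcal F$ satisfies $|\bar Z_F-e_F|\le e_F/2+6t+5\varrho$. As $\widehat Q^k$ minimizes $\bar Z_F$,
$$e_{\widehat Q^k}\le3\min_Fe_F+24t+20\varrho\le3\epsilon_{\rm app}^2+\eta^2/4.\qquad∎$$

Let $\mathcal E$ be the event that the conclusions of Lemmas 2 and 3 hold in every call. Level $\ell$ makes at most $2R(L+1)$ calls, so $\Pr(\mathcal E)\ge1-\sum_\ell\delta/(2\ell^2)\ge1-\delta$. The hypothesis $|\beta g^k_i|\le\frac12$ is checked below and holds for arbitrary critics in $\mathcal F$.

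## Appendix C. Convergence analysis for MMTAC

Throughout this appendix we work on $\mathcal E$.

### A. The seed step

We have $M_\lambda(s)\ge f^\lambda(s,\pi)=-\kappa|\mathcal A|\ge-\tau$. Under $q_\lambda$, each action contributes at most $\tau/A$ to $M_\lambda(s)-f^\lambda(s,q_\lambda)$, and the maximizing action has probability at least $1/A$. Therefore
$$M_\lambda(s)\ge-\tau,\qquad f^\lambda(s,q_\lambda)\ge M_\lambda(s)-\tau,\qquad \frac1{q_\lambda(a|s)}\le A\Big(1+\frac{M_\lambda(s)-f^\lambda(s,a)}\tau\Big).\tag{6}$$
The first two bounds give $\kappa x(s,q_\lambda)\le1+2\tau\le2$. Hence $|f^k(s,q_\lambda)|\le3$, $|g^0_i|\le2$ and $|g^k_i|\le2/\kappa$, so Lemma 2 applies.

**Lemma 4.** *At any level, if the seed step is accepted, then $\mathbb E^1_\pi x(s,\bar\pi)\le8\Gamma$ and $J^k(\mu)-J^k(\pi)\ge2H\alpha_0\tau$ for all $k$.*

*Proof.* For $k\ge1$ we have $\mathbb E_ig^k_i=\mathbb E^k_\pi\langle Q^k_\pi,q_i-\pi\rangle_s$. By (4) and $v\ge5\tau$,
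$$\mathbb E^k_\pi\langle Q^k_\pi,\bar\pi-\pi\rangle_s\ge4\tau,\qquad 12\tau-\kappa\,\mathbb E^1_\pi x(s,\bar\pi)\ge4\tau.$$
The second inequality is the first claim. By (2) and (3),
$$J^k(\mu)-J^k(\pi)=H\alpha_0\,\mathbb E^k_\mu\langle Q^k_\pi,\bar\pi-\pi\rangle_s\ge H\alpha_0(4\tau-2\alpha_0H)\ge2H\alpha_0\tau.\qquad∎$$

**Lemma 5.** *Under the hypotheses of Proposition 1, $X(\bar\pi)\le20AC$. If moreover $G(\pi)\ge\epsilon_\ell$, the seed step is accepted.*

*Proof.* Let $E_k(s)=\sum_a\pi(a|s)(\widehat Q^k-Q^k_\pi)^2(s,a)$. Lemma 3 gives $\mathbb E^k_\pi E_k\le\eta^2\le\kappa\tau$. For any policy $q$ we have $\sum_a(q-\pi)^2/\pi\le x(s,q)$, so Cauchy–Schwarz gives
$$\big|\langle\widehat Q^k-Q^k_\pi,q-\pi\rangle_s\big|\le\sqrt{x(s,q)E_k(s)}\le\frac\kappa2x(s,q)+\frac{E_k(s)}{2\kappa}.\tag{7}$$

*The score.* For $k\ge1$ we have $\mathbb E_i(g^k_i)^2\le\mathbb E^k_\pi x(s,q_i)$ and $2\beta=\kappa/2$. By (7), followed by a change of task that costs $3\epsilon_{\rm het}\le\tau/2$,
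$$\mathbb E_i\big[g^k_i-2\beta(g^k_i)^2\big]\ge\mathbb E^k_\pi f^k(s,q_i)-\tau/2\ge\mathbb E^1_\pi f^k(s,q_i)-\tau .$$
For $k=0$ the left side is at least $12\tau+\mathbb E^1_\pi f^0(s,q_i)-\tau$, because $2\beta(g^0_i)^2\le2\kappa\le\tau$. Put $\varphi(\lambda)=\mathbb E^1_\pi M_\lambda$. By (6), $h_i\ge12\tau\lambda^0_i+\varphi(\lambda_i)-2\tau$. Also $v\le12\tau$, since $g^0_i\le12\tau$. So (5) gives
$$12\tau\ \ge\ v\ \ge\ \frac1N\sum_i\big(12\tau\lambda^0_i+\varphi(\lambda_i)\big)-3\tau.\tag{8}$$

*The competitor.* Note that $\kappa X(\pi)\le C\tau$. Let $j,k\in[K]$. We change the task from $j$ to $k$ in the term $\langle\widehat Q^k,\pi^*-\pi\rangle_s$, and then use (7), (2) and $d^k_{\pi^*}\le Cd^k_\pi$:
$$\mathbb E^j_{\pi^*}f^k(s,\pi^*)\ge\frac{J^k(\pi^*)-J^k(\pi)}H-\epsilon_{\rm het}-\frac32\kappa X(\pi)-\frac{C\tau}2\ge\frac{G(\pi)}H-3C\tau .$$
For index $0$ we have $\mathbb E^j_{\pi^*}f^0(s,\pi^*)\ge-C\tau$. In addition, $M_\lambda+\tau\ge0$ and $d^j_{\pi^*}\le Cd^1_\pi$. Thus, for all $\lambda$ and $j$,
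$$(1-\lambda^0)\frac{G(\pi)}H-3C\tau\ \le\ \mathbb E^j_{\pi^*}f^\lambda(s,\pi^*)\ \le\ \mathbb E^j_{\pi^*}M_\lambda\ \le\ C\big(\varphi(\lambda)+\tau\big).\tag{9}$$

*Coverage.* By (8), $\frac1N\sum_i\varphi(\lambda_i)\le15\tau$. Convexity of $z\mapsto1/z$, together with (6), (9) and $G(\pi)\ge0$, gives
$$\mathbb E^j_{\pi^*}\sum_a\frac{\pi^*(a|s)}{\bar\pi(a|s)}\le\frac AN\sum_i\Big(1+\frac{\mathbb E^j_{\pi^*}\big[M_{\lambda_i}-f^{\lambda_i}(s,\pi^*)\big]}\tau\Big)\le A(1+16C+3C)\le20AC .$$

*Acceptance.* If $G(\pi)\ge\epsilon_\ell=12CH\tau$, then (9) gives $\varphi(\lambda)\ge12\tau(1-\lambda^0)-4\tau$ for every $\lambda$. By (8), $v\ge5\tau$. ∎

### B. The growth step

Fix growth step $j$. Write $\alpha=\alpha_j$, and recall that $\omega=\nu\alpha\tau$. For iteration $i$ of Algorithm 2, define
$$D_t=\frac Nc\big(w_t(y_i)-w_t(y_{i-1})\big),\qquad U_t=w_t(y_i)\,\sigma_i(s_t)+D_t\,y_{i-1}(s_t),$$
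$$I^k_i=\frac N{cH}\big(J^k(\mu_{y_i})-J^k(\mu_{y_{i-1}})\big).$$
Expanding the products gives $D_0=0$, $D_{t+1}-D_t=\psi_tU_t$ and $|D_t|\le t(1+c)^t$. So $|D_{t+1}|$ and $|U_t|$ are both at most $(t+1)(1+c)^{t+1}$. For $t\le B$ we have $1-\nu\le w_t(y)\le(1+c)^t\le1+2\nu$, and hence
$$|D_t|\le2B,\qquad |U_t-\sigma_i(s_t)|\le4\nu,\qquad |U_t|\le2.\tag{10}$$

The payoff is $g^k_i=\chi D_{T+1}r_T/H$. Thus $|\beta g^k_i|\le\frac12$, and Lemma 2 applies. Importance sampling gives $I^k_i=\mathbb E^k_\mu[D_{T+1}r_T]/H$, so $|\mathbb E_ig^k_i-I^k_i|\le\omega$ by Lemma 1. The terms $I^k_i$ telescope over $i$. Therefore (4) yields, at any level,
$$J^k(\mu')-J^k(\mu)\ge cH(v-2\omega)\qquad\text{for all }k.\tag{11}$$

**Lemma 6.** *At an admissible level, suppose that $J^k(\mu)-J^k(\pi)\ge\rho H\alpha\tau$ for all $k$, where $\rho\in[1,2]$. Then the growth step is accepted, and for all $k$,*
$$J^k(\mu')-J^k(\pi)\ge(\rho-24\nu c)\,H\alpha_{j+1}\tau .$$

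*Proof.* *Variance and critic error.* Lemma 4 and the bound $x(s,\bar\pi)\le2/\kappa$ give $\mathbb E^k_\pi x(s,\bar\pi)\le8\Gamma+2\epsilon_{\rm het}/\kappa\le9\Gamma$.

Let $\Psi(s)=\sum_a(\mu-\pi)^2/\mu$. Since $\mu\ge\pi/2$, we have $\Psi(s)\le2\alpha^2x(s,\bar\pi)$. Since $|\mu-\pi|\le\mu$, we also have $0\le\Psi(s)\le2\alpha$. The second bound controls the states that $\mu$ visits and $\pi$ does not. By (3) and $H\le\Gamma$,
$$\mathbb E^k_\mu\Psi\le\mathbb E^k_\pi\Psi+2\alpha^2H\le20\alpha^2\Gamma.\tag{12}$$

Under $\mu$, given the history up to $s_t$, the variable $\psi_t$ has mean $0$ and second moment $\Psi(s_t)$. So $D_t$ is a martingale. By (10), (12) and $\Pr(T\ge t)=\gamma^t$,
$$\mathbb E_i(g^k_i)^2\le\frac4{H^2}\sum_{t\ge0}\gamma^t\,\mathbb E\,\Psi(s_t)=\frac4H\,\mathbb E^k_\mu\Psi\le80\alpha^2\Gamma.$$
Hence $2\beta\,\mathbb E_i(g^k_i)^2\le\omega$.

Define $b^k(s)=\langle Q^k_\mu,\mu-\pi\rangle_s$ and $\hat b^k(s)=\langle\widehat Q^k,\mu-\pi\rangle_s$. Both have absolute value at most $\alpha$. By Cauchy–Schwarz, Lemma 3 and (12),
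$$\mathbb E^k_\mu|b^k-\hat b^k|\le\eta\alpha\sqrt{20\Gamma}\le\omega.\tag{13}$$
Admissibility also gives $\alpha\epsilon_{\rm het}\le\omega$.

*The next increment.* By (2), $J^k(\mu_y)-J^k(\mu)=H\,\mathbb E^k_\mu[w_T(y)\,y\,b^k]$. Taking the difference at $y_i$ and $y_{i-1}$ gives $I^k_i=\mathbb E^k_\mu[U_Tb^k]$. We apply Lemma 1, then (13), and then change the task, using $|\chi U_T|\le2$:
$$I^k_i\ge\mathbb E^k_\mu[\chi U_Tb^k]-\omega\ge\mathbb E^k_\mu[\chi U_T\hat b^k]-3\omega\ge\mathbb E^1_\mu[\chi U_T\hat b^k]-5\omega.\tag{14}$$

*The gain so far.* Applying (2) from $\mu$ to $\pi$ gives $J^k(\mu)-J^k(\pi)=H\,\mathbb E^k_\pi b^k$. We change the task, then use (13) with (3), and then Lemma 1:
$$\mathbb E^1_\pi[\chi\hat b^k]\ge\mathbb E^k_\pi[\chi\hat b^k]-\omega\ge\mathbb E^k_\pi[\chi b^k]-3\omega\ge\rho\alpha\tau-4\omega.\tag{15}$$

*Comparison.* Let $\hat b=\sum_k\lambda^k_i\hat b^k$, so that $\sigma_i=\operatorname{sign}\hat b$. By (10), (3) and (15),
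$$\mathbb E^1_\mu[\chi U_T\hat b]\ge(1-4\nu)\,\mathbb E^1_\mu[\chi|\hat b|]\ge(1-5\nu)\,\mathbb E^1_\pi[\chi|\hat b|]\ge(1-5\nu)(\rho\alpha\tau-4\omega)\ge\rho\alpha\tau-14\omega .$$
With (14), this gives $\sum_k\lambda^k_iI^k_i\ge\rho\alpha\tau-19\omega$. Truncation and the second moment each cost at most $\omega$, so $h_i\ge\rho\alpha\tau-21\omega$.

By (5), $v\ge\rho\alpha\tau-22\omega\ge3\omega$, and the step is accepted. By (11), every task gains at least $cH\alpha\tau(\rho-24\nu)$. Adding the previous gain $\rho H\alpha\tau$ and using $\alpha_{j+1}=(1+c)\alpha$ proves the claim. ∎

### C. Proof of Theorem 1

An accepted seed step raises every return by at least $2H\alpha_0\tau>0$, by Lemma 4. An accepted growth step has $v\ge3\omega$, so it raises every return by at least $cH\omega>0$, by (11). Neither bound requires admissibility. All rollouts use the current policy. ∎

### D. Proof of Proposition 1

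We have $\pi^+=(1-p)\pi+p\bar\pi$ with $0\le p\le c$, where $p=0$ if the seed step is rejected. By convexity, $1/\pi^+\le1/\pi+c/\bar\pi$. Part 1 now follows from Lemma 5.

Suppose $G(\pi)\ge\epsilon_\ell$. By Lemmas 5 and 4, the seed step is accepted and every task gains at least $2H\alpha_0\tau$. Let $\rho_j=2-24\nu cj$. Lemma 1 gives $\rho_j\ge2-48\nu\iota=1$ for $j\le L$. By induction with Lemma 6, all growth steps are accepted, and every task has gained at least $\rho_jH\alpha_j\tau$ after $j$ of them. At $j=L$ this is at least $Hc\tau=c\,\epsilon_\ell/(12C)$. ∎

### E. Proof of Theorem 2

Let $\ell^*$ be the first level with $\epsilon_{\ell^*}\le\epsilon$, so that $\epsilon_{\ell^*}>\epsilon/2$. At this level, $\ell^*$ and $\iota$ are $\mathcal O(\ln(3C/\epsilon))$, and
$$\nu\tau=\frac{\epsilon_{\ell^*}}{576\,CH\iota},\qquad \eta=\frac{\nu\tau}{5\sqrt{300AC\ell^*}}.$$
So (1), with $c_0$ large enough, makes level $\ell^*$ admissible. Both quantities decrease with $\ell$, so all earlier levels are admissible too.

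Fix a $C$-covered $\pi^*$. By Theorem 1, $G$ never increases. If it becomes negative by the end of level $\ell^*$, there is nothing to prove. Assume it stays nonnegative.

Initially $X(\pi_0)\le A$. As long as Proposition 1 applies, each level raises $X$ by at most $20cACR\le260AC^2$. By induction over the rounds, every round of a level $\ell\le\ell^*$ starts with
$$X\le A+260AC^2\ell\le C\Gamma,$$
so Proposition 1 applies to all of these rounds.

Level $1$ starts with $G\le1=2\epsilon_1$. Suppose level $\ell$ starts with $G\le2\epsilon_\ell$. While $G\ge\epsilon_\ell$, each round lowers it by at least $c\,\epsilon_\ell/(12C)\ge\epsilon_\ell/R$. So the level ends with $G\le\epsilon_\ell=2\epsilon_{\ell+1}$. Hence $G\le\epsilon$ from the end of level $\ell^*$ onward. The event $\mathcal E$ does not depend on $\pi^*$, so $\mathrm{Gap}_C\le\epsilon$.

It remains to count samples. We have $1/c=\widetilde{\mathcal O}(H)$, so a level has at most $R(L+1)=\widetilde{\mathcal O}(CH^2)$ actor steps and as many critic updates. Per task:

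- A critic update uses $\widetilde{\mathcal O}(m\Gamma/\tau^2)$ rollouts.
- A seed step uses $\widetilde{\mathcal O}(1/(\kappa\tau))=\widetilde{\mathcal O}(\Gamma/\tau^2)$ rollouts.
- A growth step uses $\widetilde{\mathcal O}\big(1/(\alpha_0\tau)+\Gamma/\tau^2\big)$ rollouts. This is $\widetilde{\mathcal O}(\Gamma/\tau^2)$, by Lemma 1 and $H\le\Gamma$.

Since $\Gamma/\tau^2=\widetilde{\mathcal O}(AC^3H^2\epsilon_\ell^{-2})$, summing over $\ell\le\ell^*$ gives the stated bounds. ∎

### F. Proof of Corollary 1

Lemmas 2 and 3 do not use independence across tasks, so one rollout can serve all $K$ tasks. Here $\epsilon_{\rm app}=\epsilon_{\rm het}=0$, so (1) holds for every $\epsilon$. In a discounted MDP, every history-dependent policy and every mixture has the same state-action visitation distribution as some stationary policy [29]. It therefore has the same $K$ returns. ∎

## Appendix D. Proof of Theorem 3

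In (a), (b) and (d) we take $\gamma=0$. A rollout is then a single step, and every policy is $1$-covered.

**(a)** There is one state. In instance $0$, every task has Bernoulli rewards with mean $\frac12+2\epsilon$ for action 1 and $\frac12-2\epsilon$ for action 2. Instance $k$ swaps the two means in task $k$.

Let $E$ be the event that, within $n$ rollouts, the algorithm adopts a policy playing action 1 with probability above $\frac12$. In instance $0$ all other policies have gap at least $2\epsilon$, so $\Pr_0(E)\ge\frac34$. In instance $k$ such a policy degrades task $k$, so $\Pr_k(E)\le\frac14$.

Let $n_k$ be the number of rollouts in task $k$. Pinsker's inequality, the chain rule for relative entropy, and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$ give
$$\frac12\le\mathbb E_0[n_k]\cdot\frac{16\epsilon^2}{\frac14-4\epsilon^2}\le86\epsilon^2\,\mathbb E_0[n_k].$$
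Summing over $k$ proves the claim.

**(b)** Let $\xi$ be uniform on $2n$ states and $\mathcal F=\{\frac12\}$. At each state, assign the rewards $\frac12\pm\zeta$ to the two actions in an independent, uniformly random order. Then $\epsilon_{\rm app}=\zeta$. At least half of the states are unseen after $n$ rollouts, and at each of them any policy loses $\zeta$ in expectation. So some assignment has expected gap at least $\zeta/2$.

**(c)** We reduce from MAX-CUT, which is NP-hard to approximate within any ratio above $16/17$ [30]. Given a graph $(V,E)$ without isolated vertices, take the states $V\cup\{\star,\bot\}$ and the actions $\{1,2\}$. Both tasks start from
$$\xi(\star)=\tfrac12,\qquad\xi(\bot)=\tfrac14,\qquad\xi(u)=\frac{\deg u}{8|E|}\quad(u\in V).$$
The states $\star$ and $\bot$ are absorbing. In task $k$, action $k$ pays $1$ at every state except $\bot$, and all other rewards are $0$. At a vertex, in task $k$, action $k$ leads to $\bot$. The other action leads to a uniformly random neighbor with probability $\zeta$, and to $\bot$ otherwise.

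The two tasks can be coupled so that their stopped trajectories differ with probability at most $\zeta/8$. Hence $\epsilon_{\rm het}\le\zeta$. The degree distribution is stationary for the random walk, so $\xi/2\le d^k_\pi\le2\xi$ for all $\pi$. Thus every policy is $4$-covered.

Write $z_u=\pi(1|u)$ and $y=\pi(1|\star)$. The unnormalized value of task 1 at a vertex satisfies
$$V^1(u)=z_u+\frac\zeta2(1-z_u)\operatorname*{avg}_{u'\sim u}V^1(u')\in[0,1],$$
and $V^2$ satisfies the same equation with $1-z$ in place of $z$. Therefore
$$J^1=\frac y2+S^1(z),\qquad J^2=\frac{1-y}2+S^2(z),\qquad S^k(z)=\frac12\sum_u\xi(u)V^k(u)\in[0,\tfrac18].$$
Let $S=S^1+S^2$. Let $\mathrm{cut}(z)$ be the expected fraction of edges cut when the $z_u$ are rounded independently. Substituting each recursion into itself once gives
$$0\le8S(z)-1-\frac\zeta2\,\mathrm{cut}(z)\le\frac{\zeta^2}2.\tag{16}$$

Suppose $\mathbf J(\pi)\ge\mathbf J(\pi_0)$, so that both returns are at least $\frac14$. Let $z^*$ maximize $S$, and put $\Delta=S(z^*)-S(z)$. The two numbers $J^k(\pi)+\Delta/2-S^k(z^*)$ are positive and sum to $\frac12$. They therefore equal $y^*/2$ and $(1-y^*)/2$ for some $y^*\in[0,1]$, and the policy $(z^*,y^*)$ improves both tasks by $\Delta/2$.

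Let $\mathrm{cut}^*$ be the maximum cut fraction. By (16),
$$\mathrm{Gap}(\pi)\ge\frac\Delta2\ge\frac\zeta{32}\big(\mathrm{cut}^*-\mathrm{cut}(z)-\zeta\big).$$
If $\mathrm{Gap}(\pi)\le\zeta/3200$, then $\mathrm{cut}(z)\ge\mathrm{cut}^*-\frac1{50}\ge0.96\,\mathrm{cut}^*$, because $\mathrm{cut}^*\ge\frac12$. Rounding by conditional expectations gives a cut at least this large, and $0.96>16/17$.

**(d)** There is one state. Task 1 pays $1$ for action 1 and $0$ for action 2. Task 2 pays a Bernoulli$(\frac12)$ reward for either action. Improving task 1 means raising the probability of action 1 above $\frac12$.

Now lower the mean of action 1 in task 2 by $\zeta>0$. In this perturbed instance, a $\delta$-monotone algorithm makes such a move within $n$ rollouts with probability at most $\delta$. Letting $\zeta\to0$ and then $n\to\infty$ gives the same bound in the original instance. ∎
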